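# Only Bayesian Bootstraps Can Be Iterated Under Every Bandit Policy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Gao and Xiong [4] correct the bias of sample means in a bandit experiment by rerunning the policy in a bootstrap world. Their output is again a statistic of the bandit data, so it can be corrected in turn. We ask which bootstraps make this repetition safe for every policy. Efron's bootstrap does not: the bias can grow exponentially in the number of corrections, already under two-armed Explore-Then-Commit (ETC). The Gaussian multiplier bootstrap also fails for some policy, even with Gaussian rewards. Our main results are characterizations. Among all bootstraps that give the observed rewards positive random weights centered at the empirical distribution, exactly one is stable under every policy: Rubin's Bayesian bootstrap. Among regular bootstraps that also give weight to the unseen values of a finite reward set, the bias tends to zero under every policy if and only if the world is drawn from a posterior distribution. For binary rewards, the posterior is already forced by requiring that a single correction never increase the average squared bias.

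## 1 Introduction

A bandit algorithm uses past rewards to decide how often each arm is sampled, and this biases the sample means [15, 20]. Chen, Gao and Xiong [4] propose a remedy that treats the algorithm as a black box. They build a bootstrap reward distribution for each arm, rerun the policy in this bootstrap world, and subtract the bias found there. The procedure needs no propensity scores and can be run for any policy. They implement it with Efron's bootstrap and with the Gaussian multiplier bootstrap.

**Motivating Example.** In the two-armed Gaussian UCB experiment of [4], the inferior arm has mean $1$. Its sample mean averages $0.66$, and the corrected estimate averages $0.86$. The remaining bias is again the bias of a known statistic under a known policy, which is exactly what the procedure is designed to estimate. So the analyst could correct a second time, and then a third. Does the bias go to zero? Does it matter which bootstrap is used?

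For a sample of fixed size, iterating Efron's bootstrap removes all bias from polynomial functionals [12, 19]. When rewards take finitely many values, the bias in a bandit experiment is a polynomial in their probabilities, so one might expect the same outcome. We show that it fails, and we determine the bootstraps for which repetition is safe.

**Our Contribution.** A *scheme* is a rule that turns the rewards of an arm into a possibly random reward distribution. As in [4], it is applied to each arm separately and does not depend on the policy. We prove four results, all at a fixed horizon.

1. With Efron's bootstrap, the bias grows exponentially in the number of corrections for a two-armed ETC policy (Proposition 1). The same happens to the Gaussian multiplier bootstrap under another policy (Proposition 4).
2. Among schemes that reweight the observed rewards, Rubin's Bayesian bootstrap [18] converges under every policy. Every other such scheme has exponentially growing bias under some policy (Theorem 1).
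3. Among regular schemes that give weight to every value of a finite reward set, the bias vanishes under every policy exactly when the scheme is a posterior distribution (Theorem 2).
4. For binary rewards, a requirement on one correction already singles out the posterior. One correction with Efron's bootstrap can multiply the root mean squared bias by an arbitrarily large factor (Theorem 3).

**Informal Result**: bootstrap debiasing can be repeated safely under every adaptive policy if and only if the bootstrap world is built by Bayes' rule.

The requirement in Theorems 1 and 2 is purely frequentist and mentions no prior. The prior is a conclusion.

**Related Work.** The theory in [4] compares the decay rates of the real and bootstrap biases under two-armed ETC. Wang, Chen and Lu [22] have since found the leading term of the bias for stable index algorithms, which suggests an analytic correction for that class. Propensity weighting [10] and Rao–Blackwellization [3] are other routes to debiasing, and [5, 17] use re-simulation for inference. Iterated bias correction is classical [11], and a second bootstrap round is used against selection bias in [21].

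The closest work on our positive results is by Dhaene and Weidner [6] and Beyhum et al. [1]. They iterate a posterior-based correction in panel models, and [6, Lemma 1] shows that the posterior predictive matrix is diagonalizable with spectrum in $[0,1]$. The underlying adjointness is older [8, 16], and the recursion is Landweber's iteration [14]. Proposition 3 applies this known mechanism to bandits. Rubin's bootstrap needs a further argument, because its prior is improper and changes with the observed support.

Our main contribution is the converse, for which we know no precedent. Classical characterizations of the Dirichlet prior [7, 23] start from a Bayesian or exchangeable model, and martingale posteriors [9] impose a coherence condition. Here coherence is derived from the stability of an algorithm. The link is Kolmogorov's cycle criterion for reversibility [13].

**Notations.** There are $K$ arms and $T$ rounds. For a measure $Q$ we write $Q(\varphi)=\int\varphi\,dQ$. A *sample* $x$ is a finite sequence of rewards, with length $|x|$ and empirical distribution $\hat p_x$. The sample $xa$ is $x$ followed by the value $a$.

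For a finite set $\mathcal A\subset\mathbb R$ with at least two elements, $\Delta$ is the simplex of distributions on $\mathcal A$ and $\Delta^\circ$ is its relative interior. The likelihood of $x$ is $L_x(p)=\prod_i p(x_i)$. A sample is *full* if it contains every value in $\mathcal A$. We fix a sample $x_*$ that lists each value once.

## 2 Problem Formulation

Arm $k$ gives i.i.d. rewards with law $P_k$ and mean $\mu_k$, and $P=(P_1,\dots,P_K)$. A *policy* specifies $K$, $T$ and a rule for choosing each arm from the past and from private randomness. The *log* $D$ lists the actions and rewards, and $x^k$ is the sample of arm $k$. For rewards in $\mathcal A$,

$$\mathsf P_P(D)=c(D)L_D(P),\qquad L_D(P)=\prod_k L_{x^k}(P_k),\tag{1}$$

where $c(D)\ge0$ depends on the policy but not on $P$. We estimate $\mu_1$. Arm 1 is always pulled at least once, and $\hat\mu_1$ is its sample mean.

### 2.1 Bootstrap Schemes

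A scheme assigns to a sample $x$ a probability measure $Q_x$ on reward distributions. The bootstrap world is drawn from $Q_D=\bigotimes_k Q_{x^k}$. We study two classes.

A **resampling scheme** is defined on all nonempty real samples. A draw $P^*\sim Q_x$ has exactly the values in $x$ as its support, and $\mathsf E P^*=\hat p_x$. Nothing else is assumed. With these schemes we consider policies that pull every arm.

Efron's bootstrap takes $P^*=\hat p_x$. Rubin's bootstrap puts Dirichlet$(1,\dots,1)$ weights on the observations. Normalized i.i.d. positive weights of any distribution give further examples.

A **smoothing scheme** is defined on all samples from a finite set $\mathcal A$, including the empty sample $\emptyset$, and satisfies $Q_x(\Delta^\circ)=1$. We require two regularity conditions.

- It is consistent: if $Y$ consists of $n$ draws from $p\in\Delta^\circ$, then $Q_Y$ converges weakly to the point mass at $p$, in probability, as $n\to\infty$.
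- Seeing a value makes it more likely: $Q_{(a)}(p(a))>Q_\emptyset(p(a))$ for each $a\in\mathcal A$.

Examples are the add-one estimate of $p$, used as a deterministic world, and Dirichlet posteriors.

The Gaussian multiplier bootstrap of [4] belongs to neither class. Its world is the normal law with the mean and variance of $\hat p_x$. We treat it in Section 4.4.

### 2.2 Repeating the Correction

Starting from $f_0=\hat\mu_1$, define estimators $f_j$ and their biases $b_j$ by

$$b_j(P)=\mathsf E_P[f_j]-\mu_1(P),\qquad f_{j+1}(D)=f_j(D)-Q_D(b_j).$$

For Efron's bootstrap or the Gaussian multiplier bootstrap, $f_1$ is the estimator of [4] with infinitely many simulations. Algorithm 1 is the Monte Carlo version.

> **Algorithm 1.** $\mathrm{Debias}(j,D)$, with $B$ simulations per level
>
> 1. If $j=0$, return $\hat\mu_1(D)$.
> 2. For $i=1,\dots,B$, draw $P_i^*\sim Q_D$ and run the policy in $P_i^*$ to obtain a log $D_i^*$.
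> 3. Return $\mathrm{Debias}(j-1,D)-\frac1B\sum_{i=1}^B\big[\mathrm{Debias}(j-1,D_i^*)-\mu_1(P_i^*)\big]$.

Given $D$, the output has expectation $f_j(D)$. Its bias is therefore $b_j$ for every $B$. Taking expectations in the definition of $f_{j+1}$ gives

$$b_j=(I-H)^jb_0,\qquad (H\varphi)(P)=\mathsf E_P[Q_D(\varphi)].\tag{2}$$

We say that the iteration **explodes** on a class of instances if there are $c>0$ and $\rho>1$ such that $\sup_P|b_j(P)|\ge c\rho^j$ for all $j$.

## 3 Exact Performance under ETC

We begin with an instance of the setting of [4, Section 4.2] that can be solved by hand. Arm 1 is Bernoulli$(\theta)$, arm 2 always pays $3/4$, and $T=7$. ETC pulls each arm twice and gives the last three rounds to the arm with the higher average.

**Proposition 1.** *In this experiment, the iteration with Efron's bootstrap explodes on $\theta\in[0,1]$. With Rubin's bootstrap, $\sup_\theta|b_j(\theta)|\to0$ geometrically.*

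The cause is a reversal of order. One success in two pulls ends the sampling of arm 1 with the estimate $1/2$. Two successes followed by three failures give the smaller estimate $2/5$. This reversal makes the determinant of $H$ negative on the space containing the biases, so $H$ has a negative eigenvalue. Along it, each correction points in the wrong direction. The eigenvalue is about $-0.0012$, so the growth is slow. The computation is in Appendix A.

## 4 Theoretical Results for General Policies

Fix a finite set $\mathcal A$ and let

$$M(x,y)=Q_x(L_y).$$

This is the probability that a world built from $x$ begins by producing $y$. Let $\mathcal X$ be the set of full samples for a resampling scheme, and the set of all samples for a smoothing scheme. Then $M>0$ on $\mathcal X\times\mathcal X$. The following lemma drives Theorems 1 and 2.

**Lemma 1.** *Suppose that for some $x_0,x_1,x_2\in\mathcal X$,*

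$$M(x_0,x_1)M(x_1,x_2)M(x_2,x_0)\ne M(x_0,x_2)M(x_2,x_1)M(x_1,x_0).\tag{3}$$

*Then there is a policy under which the iteration explodes on rewards in $\mathcal A$.*

For Efron's bootstrap and the samples $(0,1)$, $(0,1,0,1)$ and $(0,1,1)$, the two sides of (3) are $1/576$ and $1/648$.

To prove Lemma 1, we place the three samples on three arms in a random cyclic order. This produces a circulant matrix, which has a non-real eigenvalue precisely when (3) holds. Using several groups of arms raises that eigenvalue to a power and moves it into the left half-plane. One adaptive pull then makes it an eigenvalue of $H$, up to a constant factor. Finally, a small perturbation of the policy gives the bias of the sample mean a component in the unstable direction. See Appendix B.

### 4.1 Resampling Schemes

**Theorem 1.** *Let $Q$ be a resampling scheme.*

*(a) If $Q$ is Rubin's bootstrap, then $f_j(D)$ converges geometrically for every policy and every possible log $D$. In particular, for each policy and finite reward set, the biases $b_j$ converge uniformly.*

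*(b) If $Q_x$ differs from Rubin's bootstrap for even one sample $x$, then there is a policy under which the iteration explodes on rewards taking the values in $x$.*

Randomizing the world is thus necessary but not sufficient. For example, normalized Gamma$(\alpha)$ weights are safe only for $\alpha=1$.

To prove (b), we use Lemma 1 to show that $M$ is reversible if the iteration never explodes. Reversibility and the condition $\mathsf EP^*=\hat p_x$ make $Q_x$ a martingale along Pólya's urn. A concavity argument then identifies $Q_x$ with the limit law of the urn. Both parts are proved in Appendix C.

Convergence does not always remove the whole bias. This is a limitation of the entire class (Appendix D).

**Proposition 2.** *There is a deterministic policy with $K=3$ and $T=5$ such that, for Bernoulli rewards, every resampling scheme has $\sup_P|b_j(P)|\ge1/64$ for all $j$.*

### 4.2 Smoothing Schemes

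Proposition 2 suggests giving weight to rewards that were not observed. We first record what a posterior achieves, for arbitrary real rewards.

Let $\Pi$ be a prior on reward laws with $\iint r^2P_1(dr)\,\Pi(dP_1)<\infty$, and let $\sigma^2$ be the prior mean of the reward variance. Let $\|\cdot\|$ be the $L^2$ norm when $P\sim\Pi^{\otimes K}$ and $D\sim\mathsf P_P$.

**Proposition 3.** *Let $Q_x$ be the posterior under $\Pi$. For every policy, $\|b_{j+1}\|<\|b_j\|$ unless $\|b_j\|=0$. For every square-integrable estimator $h$ with bias $\beta$,*

$$j\|b_j\|^2+\|f_j-h\|^2\le j\|\beta\|^2+\|\hat\mu_1-h\|^2.\tag{4}$$

*If arm 1 is always pulled at least $m$ times, then for $j\ge1$,*

$$\|b_j\|\le\frac{3\sigma}{\sqrt{mj}},\qquad\|f_j-\mu_1\|\le\frac{4\sigma}{\sqrt m}.$$

These bounds do not depend on $K$ or $T$. They apply to ETC, UCB, Thompson sampling and $\epsilon$-greedy alike. The proof is in Appendix E. Our next result says that no other smoothing scheme works for all policies.

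**Theorem 2.** *For a smoothing scheme on a finite set $\mathcal A$, the following are equivalent.*

*(i) For every sample $x$, $Q_x$ is the posterior under the prior $Q_\emptyset$.*

*(ii) Under every policy, $\sup_{P\in\Delta^K}|b_j(P)|\to0$ geometrically.*

*(iii) Under no policy does the iteration explode.*

Statement (ii) holds at every instance, so the prior need not be correct in any sense. To prove that (iii) implies (i), we apply Lemma 1 to cycles through the empty sample and let one of the other two samples grow. See Appendix F.

### 4.3 A Single Correction

In practice one may stop after the first correction, as in [4]. The choice of scheme matters there too. Take $\mathcal A=\{0,1\}$ and identify a reward law with its mean. Measure the bias in $L^2(\Pi^{\otimes K})$, where the weight $\Pi$ has a positive probability density on $(0,1)$.

**Theorem 3.** *(a) If a smoothing scheme satisfies $\|b_1\|\le\|b_0\|$ under every three-armed policy, then $Q_x$ is the posterior under $\Pi$ for every nonempty $x$.*

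*(b) For Efron's bootstrap, $\|b_1\|/\|b_0\|$ is unbounded over two-armed policies.*

By Proposition 3, the posterior scheme does satisfy the inequality in (a). The proof in Appendix G constructs policies with a prescribed polynomial bias.

### 4.4 Gaussian Multiplier Bootstrap

The cycle argument also applies to densities. It shows that the Gaussian multiplier bootstrap fails even when its normal model is correct.

**Proposition 4.** *There is a policy that pulls every arm under which the iterated Gaussian multiplier bootstrap explodes on Gaussian rewards with positive variances.*

The proof in Appendix H replaces the three samples of Lemma 1 by small neighborhoods.

## 5 Conclusions, Limitations and Future Research

We asked which bootstrap worlds allow the correction of [4] to be repeated under every policy. In the two classes considered, they are exactly the Bayesian ones. Using them changes one step of the procedure: each simulated experiment starts by drawing its own world.

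The results have three limitations. First, the policies in Lemma 1 and Proposition 4 are built to expose instability. They are randomized, may have many arms, and do not aim at low regret. Second, both explosion and convergence can be slow, while the cost of Algorithm 1 is exponential in $j$. Third, the policy-independent rate in Proposition 3 is an average over the prior. None of our results contradicts the good performance of one correction in the experiments of [4].

We do not know whether Efron's iteration explodes under UCB or Thompson sampling. We also do not know whether a bounded number of arms suffices in Theorems 1 and 2.

## References

[1] J. Beyhum, G. Dhaene, C. Pakel, and M. Weidner. Approximate operator inversion for average effects in nonlinear panel models. arXiv:2605.05037, 2026.

[2] D. Blackwell and J. B. MacQueen. Ferguson distributions via Pólya urn schemes. *Ann. Statist.*, 1, 1973.

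[3] J. Bowden and L. Trippa. Unbiased estimation for response adaptive clinical trials. *Stat. Methods Med. Res.*, 26, 2017.

[4] N. Chen, X. Gao, and Y. Xiong. Debiasing samples from online learning using bootstrap. arXiv:2108.00236, 2021.

[5] B. M. Cho, A. Bibaut, and N. Kallus. Simulation-based inference for adaptive experiments. arXiv:2506.02881, 2025.

[6] G. Dhaene and M. Weidner. Approximate functional differencing. arXiv:2301.13736, 2023.

[7] P. Diaconis and D. Ylvisaker. Conjugate priors for exponential families. *Ann. Statist.*, 7, 1979.

[8] M. L. Eaton. A statistical diptych: admissible inferences—recurrence of symmetric Markov chains. *Ann. Statist.*, 20, 1992.

[9] E. Fong, C. Holmes, and S. G. Walker. Martingale posterior distributions. arXiv:2103.15671, 2021.

[10] V. Hadad, D. A. Hirshberg, R. Zhan, S. Wager, and S. Athey. Confidence intervals for policy evaluation in adaptive experiments. *Proc. Natl. Acad. Sci.*, 118, 2021.

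[11] P. Hall and M. A. Martin. On bootstrap resampling and iteration. *Biometrika*, 75, 1988.

[12] J. Jiao and Y. Han. Bias correction with jackknife, bootstrap, and Taylor series. arXiv:1709.06183, 2017.

[13] F. P. Kelly. *Reversibility and Stochastic Networks*. Wiley, 1979.

[14] L. Landweber. An iteration formula for Fredholm integral equations of the first kind. *Amer. J. Math.*, 73, 1951.

[15] X. Nie, X. Tian, J. Taylor, and J. Zou. Why adaptively collected data have negative bias and how to correct for it. *AISTATS*, 2018.

[16] S. Noorbaloochi and G. Meeden. Unbiasedness as the dual of being Bayes. *J. Amer. Statist. Assoc.*, 78, 1983.

[17] S. Praharaj, C.-Y. Chang, K. Khamaru, and K. W. Zhang. Bandit simulation for average reward inference. arXiv:2606.00913, 2026.

[18] D. B. Rubin. The Bayesian bootstrap. *Ann. Statist.*, 9, 1981.

[19] F. Schäfer. Möbius inversion and the iterated bootstrap. arXiv:2408.05826, 2024.

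[20] J. Shin, A. Ramdas, and A. Rinaldo. On the bias, risk and consistency of sample means in multi-armed bandits. arXiv:1902.00746, 2019.

[21] N. Simon and R. Simon. On estimating many means, selection bias, and the bootstrap. arXiv:1311.3709, 2013.

[22] L. Wang, Y. Chen, and J. Lu. Sharp characterization of bias in post-bandit inference. arXiv:2608.01069, 2026.

[23] S. L. Zabell. W. E. Johnson's "sufficientness" postulate. *Ann. Statist.*, 10, 1982.

## A Proof of Proposition 1

Arm 2 pays $3/4$ in every bootstrap world. Arm 1 is chosen only after two successes, so

$$b_0(\theta)=\theta(1-\theta)+\theta^2\,\frac{2+3\theta}{5}-\theta=-\tfrac35\theta^2(1-\theta).$$

Consider the space of functions $\theta(1-\theta)g(\theta)$, with $g$ a polynomial of degree at most three. For Efron's bootstrap, listing the outcomes shows that $H$ acts on $g$ by

$$g\mapsto\tfrac12g(\tfrac12)+\tfrac6{25}g(\tfrac25)\,\theta(1-\theta)^2+\tfrac{18}{25}g(\tfrac35)\,\theta^2(1-\theta)+\tfrac{12}{25}g(\tfrac45)\,\theta^3.$$

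The basis $1,\ \theta(1-\theta)^2,\ \theta^2(1-\theta),\ \theta^3$ is unitriangular with respect to the monomials. Hence the determinant of this map is a positive multiple of the Vandermonde determinant of $(\frac12,\frac25,\frac35,\frac45)$, which is negative. So there is a real left eigenvector $\ell$ with eigenvalue $\lambda<0$.

Put $l_i=\ell(\theta^i)$ and suppose that $l_1=0$. The eigenvector equation at $g=1,\theta,\theta^3$ gives

$$\tfrac12l_0+\tfrac6{25}l_2=\lambda l_0,\qquad \tfrac14l_0+\tfrac6{25}l_2+\tfrac6{125}l_3=0,\qquad \tfrac1{16}l_0+\tfrac{78}{625}l_2+\tfrac{66}{625}l_3=\lambda l_3.$$

If $l_0=0$ then $\ell=0$, so we may take $l_0=1$. The first two equations give $l_2=\frac{25}6(\lambda-\frac12)$ and $l_3=\frac{125}6(\frac14-\lambda)>0$. The left side of the third is then $\frac{141}{400}-\frac{42}{25}\lambda>0$, while its right side is negative.

Thus $l_1\ne0$. Since $b_0$ corresponds to $g=-\frac35\theta$, the value of $\ell$ on $b_j$ is $-\frac35l_1(1-\lambda)^j$. The iteration explodes.

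For Rubin's bootstrap, let $\Lambda(d\theta)=d\theta/(\theta(1-\theta))$. On the same space,

$$H\varphi=\sum_Lc_L\,L\,\frac{\Lambda(L\varphi)}{\Lambda(L)},\qquad c_L>0,$$

where $L$ ranges over $\theta(1-\theta)$, $\theta^2(1-\theta)^3$, $\theta^3(1-\theta)^2$ and $\theta^4(1-\theta)$. These functions span the space, so $H$ is self-adjoint and positive definite in $L^2(\Lambda)$. It is also a contraction in the supremum norm. Its eigenvalues therefore lie in $(0,1]$, and (2) gives the claim. ∎

## B Proof of Lemma 1

We use a standard perturbation fact. For a bounded operator $H$ and a circle $\Gamma$ avoiding its spectrum, write

$$E_\Gamma(H)=\frac1{2\pi i}\oint_\Gamma(z-H)^{-1}dz.$$

**Lemma 2.** *Let $H_0,H_1$ be bounded operators on a complex Banach space, and put $H_\varepsilon=(1-\varepsilon)H_0+\varepsilon H_1$. Let $\Gamma$ lie in the open left half-plane and avoid the spectrum of $H_0$. If $E_\Gamma(H_0)\beta\ne0$, then for every small $\varepsilon>0$ there are $c>0$ and $\rho>1$ with $\|(I-H_\varepsilon)^j\beta\|\ge c\rho^j$ for all $j$.*

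*Proof.* For small $\varepsilon$, the resolvent exists on $\Gamma$ and depends continuously on $\varepsilon$. Hence $E_\Gamma(H_\varepsilon)\beta\neq0$. By the holomorphic functional calculus,

$$E_\Gamma(H_\varepsilon)\beta=\frac1{2\pi i}\oint_\Gamma(1-z)^{-j}(z-H_\varepsilon)^{-1}dz\;(I-H_\varepsilon)^j\beta.$$

Take norms and set $\rho=\min_\Gamma|1-z|>1$. ∎

In the rest of this appendix, operators and functionals act on complex polynomials.

**Step 1: a non-real eigenvalue.** A *block* consists of three arms. For $i\in\mathbb Z_3$, *pattern* $i$ prescribes the samples $(x_i,x_{i+1},x_{i+2})$ for these arms. Put

$$\mathcal L_i=L_{x_i}\otimes L_{x_{i+1}}\otimes L_{x_{i+2}},\qquad \mathcal Q_i=Q_{x_i}\otimes Q_{x_{i+1}}\otimes Q_{x_{i+2}},\qquad S\varphi=\frac13\sum_i\mathcal L_i\,\mathcal Q_i(\varphi).$$

Then $\mathcal Q_i(\mathcal L_{i'})=w_{i'-i}$, where $w_r=\prod_{t\in\mathbb Z_3}M(x_t,x_{t+r})$. Condition (3) says that $w_1\ne w_2$.

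Let $\omega$ be a primitive cube root of unity, and set

$$\ell=\sum_i\omega^i\mathcal Q_i,\qquad\lambda=\tfrac13(w_0+\omega^{-1}w_1+\omega w_2).$$

Then $\lambda$ is not real, $\ell(\mathcal L_i)=3\lambda\omega^i$, and hence $\ell S=\lambda\ell$.

**Step 2: a switch.** Let $A_n\psi=\sum_{|y|=n}L_yQ_y(\psi)$. This is the operator of an arm pulled exactly $n$ times. We find an integer $s$, a functional $\nu\ne0$ and a number $\gamma\ne0$ such that

$$\nu A_s=0,\qquad\nu A_{s+1}=\gamma\nu.\tag{5}$$

For a smoothing scheme take $s=0$. The stochastic matrix $(M((a),(a')))_{a,a'}$ has trace greater than $\sum_aM(\emptyset,(a))=1$. Its action on row vectors with sum zero therefore has positive trace. So it has a left eigenvector $v$ with sum zero and eigenvalue $\gamma\ne0$. Let $\nu=\sum_av_aQ_{(a)}$. Then $\nu(1)=0$ and $\nu(p(a))=\gamma v_a$, which gives (5).

For a resampling scheme take $s=1$. Choose $a\ne a'$ and let

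$$\nu=Q_{(a,a')}+Q_{(a',a)}-Q_{(a)}-Q_{(a')}.$$

Because $\mathsf EP^*=\hat p_x$, this functional annihilates affine functions. Thus $\nu A_1=0$. It is supported where $p(a)+p(a')=1$, and $\gamma:=\nu(p(a)p(a'))>0$. It follows that $\nu(p(a)^2)=\nu(p(a')^2)=-\gamma$. Since $Q_{(a,a)}=Q_{(a)}$ and $Q_{(a',a')}=Q_{(a')}$, we get $\nu A_2=\gamma\nu$.

In both cases, (5) implies that $\nu(L_y)\ne0$ for some sample $y$ of length $s+1$. Fix such a $y$.

**Step 3: an unstable policy.** The positive powers of $\lambda/|\lambda|$ are dense in a subgroup of the circle with at least three elements. We can therefore choose $d\ge1$ with $\operatorname{Re}(\lambda^d\gamma)<0$.

Take $3d+3$ arms: arm 1, $d$ blocks, a switch arm and a spare arm. Policy $\pi_0$ works as follows.

1. It pulls arm 1 exactly $|x_*|$ times.
2. For each block independently, it draws a uniform pattern. It pulls each arm of the block as many times as the length of its prescribed sample.
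3. It declares a *match* if arm 1 produced $x_*$ and every block produced its pattern. It pulls the switch $s+1$ times after a match, and $s$ times otherwise.
4. It gives all remaining rounds to the spare arm.

Take $T$ large enough that the spare arm is always pulled, here and in Step 4. Let $\mathcal V$ be the space of polynomials of degree at most $T$ in the laws of the other arms, with the supremum norm. The operator of $\pi_0$ preserves $\mathcal V$ and has the form

$$H_0=G\otimes A_{s+1}+G'\otimes A_s,\qquad G=(L_{x_*}Q_{x_*})\otimes S^{\otimes d},$$

where $G'$ collects the outcomes without a match. By Step 1 and (5), the functional $\xi=Q_{x_*}\otimes\ell^{\otimes d}\otimes\nu$ satisfies

$$\xi H_0=\zeta\xi,\qquad\zeta=M(x_*,x_*)\lambda^d\gamma,\qquad\operatorname{Re}\zeta<0.$$

The sample mean is unbiased under $\pi_0$, because arm 1 has a fixed sample size.

**Step 4: a source of bias.** Policy $\pi_1$ pulls arm 1 once, every block according to pattern $0$, and the switch $s+1$ times. It pulls arm 1 again if and only if all blocks produced pattern $0$, the switch produced $y$, and arm 1 produced $\bar a=\max\mathcal A$. The remaining rounds go to the spare arm.

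Its operator $H_1$ preserves $\mathcal V$, and the bias of its sample mean is

$$\beta=\tfrac12P_1(\bar a)(\mu_1-\bar a)\otimes\mathcal L_0^{\otimes d}\otimes L_y.$$

The first factor is negative on $\Delta^\circ$, where $Q_{x_*}$ lives. Also $\ell(\mathcal L_0)=3\lambda\ne0$ and $\nu(L_y)\ne0$. Therefore $\xi(\beta)\neq0$.

**Step 5: mixing.** Let $\Gamma$ be a small circle around $\zeta$. Then $\xi E_\Gamma(H_0)=\xi$, so $E_\Gamma(H_0)\beta\ne0$. Consider the policy that follows $\pi_1$ with probability $\varepsilon$ and $\pi_0$ otherwise. Its operator is $H_\varepsilon$ and its initial bias is $b_0=\varepsilon\beta$. By (2) and Lemma 2, the iteration explodes for small $\varepsilon$. In the resampling case, this policy pulls every arm. ∎

## C Proof of Theorem 1

The Haldane measure on $\Delta^\circ$ is $\Lambda(dp)\propto\prod_ap(a)^{-1}dp$, scaled so that $\Lambda(L_{x_*})=1$. For a full sample $x$, Rubin's bootstrap is $L_x\Lambda/\Lambda(L_x)$. This is the Dirichlet law whose parameters are the counts of $x$.

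### C.1 Proof of part (a)

Let $\mathcal A$ be a finite set containing the observed rewards. All bootstrap worlds stay on $\mathcal A$, so we work with the finitely many logs on $\mathcal A$ that have $c(D)>0$. Define the stochastic matrix

$$R(D,D')=c(D')\,Q_D(L_{D'}).$$

Let $X$ be the first reward of arm 1. Since $\mathsf E_PX=\mu_1(P)$, we have $f_j-X=(I-R)^j(f_0-X)$. It suffices to show that the spectrum of $R$ lies in $[0,1]$ and that $\ker R^2=\ker R$.

The *support* of a log is the tuple $S=(S_1,\dots,S_K)$ of the sets of values seen on each arm. Let $\Lambda_S$ be the product of the Haldane measures on the corresponding open faces, with a point mass when $S_k$ is a singleton. If $D$ has support $S$, then $Q_D=L_D\Lambda_S/\kappa(D)$, where $\kappa(D)=\Lambda_S(L_D)$.

Moreover, $R(D,D')=0$ unless the support of $D'$ is contained in that of $D$. Thus $R$ is block triangular. Its diagonal block for $S$ is

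$$R(D,D')=\kappa(D)^{-1}\,\Lambda_S(L_DL_{D'})\,c(D').$$

This is a Gram matrix multiplied on each side by a positive diagonal matrix, so its eigenvalues are nonnegative. They are at most one because $R$ is stochastic.

Now let $g=Rf$ satisfy $Rg=0$. We show that $g=0$ by induction on the support. Suppose $g$ vanishes on logs whose support is strictly contained in $S$. On the open face $S$ we then have

$$G(P):=\mathsf E_Pg=\sum_{\operatorname{supp}D=S}c(D)g(D)L_D(P).$$

Consequently, for every bounded $\varphi$,

$$\sum_{\operatorname{supp}D=S}c(D)\kappa(D)g(D)\,Q_D(\varphi)=\Lambda_S(G\varphi).\tag{6}$$

First take $\varphi=G$. Then $Q_D(\varphi)=Rg(D)=0$, so $G=0$ almost everywhere for $\Lambda_S$. Next take $\varphi(P)=\mathsf E_Pf$. Then $Q_D(\varphi)=g(D)$, and (6) becomes $\sum c(D)\kappa(D)g(D)^2=0$. So $g$ vanishes on logs with support $S$, which completes the induction. ∎

### C.2 Proof of part (b)

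All resampling schemes agree on constant samples. So fix $\mathcal A$ with at least two elements, and assume that the iteration explodes on $\mathcal A$ under no policy. We show that $Q_x$ is Rubin's bootstrap for every full $x$.

We will use the following fact. A measure $\eta$ on $\Delta^\circ$ with $\eta(L_{x_*})<\infty$ is determined by the numbers $\eta(L_x)$ for full $x$. Indeed, these are the moments of the finite measure $L_{x_*}\eta$.

**Step 1: Pólya's urn.** Put $\kappa(x)=M(x_*,x)/M(x,x_*)$. By Lemma 1, equality holds in (3) for the triple $(x_*,x,y)$. That is,

$$\kappa(y)Q_y(L_x)=\kappa(x)Q_x(L_y)\qquad\text{for all full }x,y.\tag{7}$$

The function $L_y$ depends only on the counts of $y$, and $L_y=\sum_aL_{ya}$. By (7) and the fact above, the measure $\kappa(y)Q_y$ also depends only on the counts, and

$$\kappa(y)Q_y=\sum_a\kappa(ya)Q_{ya}.\tag{8}$$

Taking total masses shows that $t_a=\kappa(ya)/\kappa(y)$ is a probability vector. Taking means gives

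$$\hat p_y=\frac{|y|\hat p_y+t}{|y|+1},$$

so $t=\hat p_y$. The numbers $\Lambda(L_y)$ satisfy the same recursion and also equal one at $x_*$. Hence $\kappa(y)=\Lambda(L_y)$ for every full $y$.

**Step 2: the worlds concentrate.** Let $\Lambda_n=\sum_y\kappa(y)Q_y$, where the sum runs over full samples of length $n$. By (8), these measures increase with $n$. By (7), for full $x$,

$$\Lambda_n(L_x)=\kappa(x)\,Q_x\Big(\sum_yL_y\Big)\longrightarrow\kappa(x)=\Lambda(L_x),$$

because a long sample from a law in $\Delta^\circ$ is full with probability tending to one. Thus $\Lambda_n\uparrow\Lambda$.

Let $g(p)=\prod_ap(a)^{1/|\mathcal A|}$. This function is continuous and concave on $\Delta$, strictly concave on $\Delta^\circ$, zero on the boundary, and $\Lambda$-integrable. By Jensen's inequality, $\delta(y):=g(\hat p_y)-Q_y(g)\ge0$. A second use of Jensen's inequality gives

$$\sum_y\kappa(y)\delta(y)=\int\sum_yL_y(p)g(\hat p_y)\,\Lambda(dp)-\Lambda_n(g)\le\Lambda(g)-\Lambda_n(g)\longrightarrow0.\tag{9}$$

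**Step 3: identifying $Q_x$.** Fix a full $x$. Extend it to a sample $Y_n$ of length $n$ by Pólya's urn, drawing each new value from the current empirical distribution. By Step 1, each extension $y$ has probability $\kappa(y)/\kappa(x)$. Let $Z_n=\hat p_{Y_n}$ and, given $Y_n$, draw $Z_n'\sim Q_{Y_n}$. Then:

- $Z_n'$ has law $Q_x$ for every $n$, by (8).
- $Z_n$ converges in law to the Dirichlet distribution whose parameters are the counts of $x$ [2].
- $\mathsf E[Z_n'\mid Z_n]=Z_n$.
- $\mathsf Eg(Z_n)-\mathsf Eg(Z_n')=\mathsf E\,\delta(Y_n)\to0$, by (9).

Let $(Z,Z')$ be a subsequential weak limit on the compact set $\Delta^2$. Testing against continuous functions gives $\mathsf E[Z'\mid Z]=Z$ and $\mathsf Eg(Z')=\mathsf Eg(Z)$. Both variables lie in $\Delta^\circ$ almost surely, so strict concavity forces $Z'=Z$. Hence $Q_x$ is this Dirichlet law. ∎

## D Proof of Proposition 2

Pull arm 1 and then arm 2. If arm 1 paid $0$, pull arm 2 again. Then pull arm 1 a second time if and only if all rewards of arm 2 were $0$. Give the remaining rounds to arm 3. Let $\theta$ and $q$ be the means of arms 1 and 2.

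Call a log *null* if all rewards of arm 2 are $0$. A world built from a null log has $q=0$. In such a world every log is null and arm 1 is pulled exactly twice. By induction, for every $j$, we have $b_j=0$ in these worlds and $f_j=\hat\mu_1$ on null logs.

The null logs therefore contribute

$$\theta(1-q)\frac{1+\theta}2+(1-\theta)(1-q)^2\frac\theta2$$

to $\mathsf E_Pf_j$. Every other log contains just one reward of arm 1, so its contribution is affine in $\theta$. Hence $b_j$ is a quadratic in $\theta$ with leading coefficient $q(1-q)/2$. At $q=1/2$ this gives $b_j(0)-2b_j(\frac12)+b_j(1)=1/16$, and so $\sup|b_j|\ge1/64$. ∎

## E Proof of Proposition 3

The probability that the policy takes given actions, given the rewards, does not involve $P$. As in (1), this factor cancels in Bayes' formula. So $Q_D$ is the conditional law of $P$ given $D$.

Define $Cf=\mathsf E[f(D)\mid P]$. This is a contraction between $L^2$ spaces, and its adjoint is $C^*\varphi=Q_D(\varphi)$. Therefore $H=CC^*$ and $f_{j+1}=f_j-C^*b_j$. It follows that

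$$\|b_{j+1}\|^2=\|b_j\|^2-2\|C^*b_j\|^2+\|CC^*b_j\|^2\le\|b_j\|^2-\|C^*b_j\|^2.\tag{10}$$

With $X$ the first reward of arm 1, we have $b_j=C(f_j-X)$. Thus $\|b_j\|^2=\langle C^*b_j,f_j-X\rangle$, and the decrease in (10) is strict unless $\|b_j\|=0$.

Next, $C(f_j-h)=b_j-\beta$. Using $2\langle b_j,\beta\rangle\le\|b_j\|^2+\|\beta\|^2$ and then (10),

$$\begin{aligned}\|f_{j+1}-h\|^2&=\|f_j-h\|^2-2\langle b_j,b_j-\beta\rangle+\|C^*b_j\|^2\\&\le\|f_j-h\|^2+\|\beta\|^2-\|b_{j+1}\|^2.\end{aligned}$$

Summing over the steps and using the monotonicity of $\|b_j\|$ gives (4).

Finally, let $\bar X_n$ be the average of the first $n$ terms of the i.i.d. reward sequence of arm 1. The estimator $h=\bar X_m$ is unbiased, and $\|h-\mu_1\|=\sigma/\sqrt m$. Doob's $L^2$ inequality for the reverse martingale $(\bar X_n)$ gives

$$\|\hat\mu_1-\mu_1\|\le\Big\|\sup_{n\ge m}|\bar X_n-\mu_1|\Big\|\le\frac{2\sigma}{\sqrt m}.$$

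So $\|\hat\mu_1-h\|\le3\sigma/\sqrt m$, and both bounds follow from (4). ∎

## F Proof of Theorem 2

Write $\Pi=Q_\emptyset$.

*(i) implies (ii).* A posterior is supported within the support of its prior. Consistency therefore forces $\Pi$ to have full support. In the notation of Appendix E, the range of $C$ is a finite-dimensional space of polynomials that contains $b_0$. On this space $H=CC^*$ is positive definite with norm at most one, so $\|b_j\|\to0$ geometrically. By full support, $\|\cdot\|$ is equivalent to the supremum norm on this space.

*(ii) implies (iii).* This is immediate.

*(iii) implies (i).* Apply Lemma 1 to the triple $(\emptyset,x,y)$. Since $M(\cdot,\emptyset)=1$,

$$\Pi(L_x)\,Q_x(L_y)=\Pi(L_y)\,M(y,x).$$

Multiply by $\varphi(\hat p_y)$, with $\varphi$ continuous on $\Delta$, and sum over $y\in\mathcal A^n$. With $Y$ a sample of size $n$ from $p$, we obtain

$$\Pi(L_x)\int\mathsf E_p[\varphi(\hat p_Y)]\,Q_x(dp)=\int\mathsf E_p[\varphi(\hat p_Y)M(Y,x)]\,\Pi(dp).$$

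For $p\in\Delta^\circ$, we have $\hat p_Y\to p$ and $M(Y,x)\to L_x(p)$ in probability. Dominated convergence gives $\Pi(L_x)Q_x(\varphi)=\Pi(L_x\varphi)$, which is Bayes' formula. ∎

## G Proof of Theorem 3

Let $\theta$ and $q$ be the means of arms 1 and 2. Let $\mathcal W$ be the space of polynomials in $\theta$ that vanish at $0$ and $1$.

**Prescribing the bias.** Let $\beta=\varphi(\theta)\psi(q)$, with $\varphi\in\mathcal W$ and $\psi$ affine. We claim that a positive multiple of $\beta$ is the bias of $\hat\mu_1$ under some policy $\pi_1$.

Choose a polynomial $u(\theta,q)$, affine in $q$, with $-\theta(1-\theta)\partial_\theta u=\beta$. For large $n$, it has an unbiased estimator $U$ based on $n$ rewards of arm 1 and one reward of arm 2. The policy $\pi_1$ makes these pulls. It then pulls arm 1 once more with probability $w=\frac12+tU$, where $t>0$ is small enough that $w\in[0,1]$. The remaining rounds go to arm $K$. The bias is

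$$-\frac{\mathsf E[w(\bar X_n-\theta)]}{n+1}=-\frac{\theta(1-\theta)\,\partial_\theta\mathsf Ew}{n(n+1)}=\frac{t\beta}{n(n+1)},$$

which proves the claim.

Now let $\pi_0$ be a policy with the same horizon, a fixed sample size for arm 1, and operator $H_0$. Follow $\pi_1$ with probability $\varepsilon$ and $\pi_0$ otherwise. For $\beta\ne0$, (2) gives

$$\lim_{\varepsilon\to0}\frac{\|b_1\|}{\|b_0\|}=\frac{\|\beta-H_0\beta\|}{\|\beta\|}.\tag{11}$$

**Part (a).** Fix a nonempty $x$. Let $\pi_0$ pull arm 1 exactly $|x|$ times, pull arm 2 once if and only if arm 1 produced $x$, and give the rest to arm 3. Take $\psi(q)=q-\Pi(q)$ and any nonzero $\varphi\in\mathcal W$ with $\Pi(L_x\varphi)=0$. Then

$$H_0\beta=\gamma\,Q_x(\varphi)L_x(\theta)\psi(q)+r(\theta)$$

for some function $r$. Here $\gamma=M((1),(1))-M((0),(1))$, which is positive by the second regularity condition.

The two terms are orthogonal to $\beta$ and to each other. By hypothesis the limit in (11) is at most one, so both terms vanish. Thus $Q_x(\varphi)=0$.

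It follows that the functional $Q_x$ on $\mathcal W$ is a multiple of $\varphi\mapsto\Pi(L_x\varphi)$. The measures $\theta(1-\theta)Q_x$ and $\theta(1-\theta)L_x\Pi$ then have proportional moments, so they are proportional. Both $Q_x$ and $\Pi$ live on $(0,1)$, and hence $Q_x=L_x\Pi/\Pi(L_x)$.

**Part (b).** Let $\pi_0$ pull arm 1 twice and give the rest to arm 2. Take $\beta=(4\theta(1-\theta))^k$. For Efron's bootstrap,

$$H_0\beta=2\theta(1-\theta)\beta(\tfrac12)=2\theta(1-\theta).$$

Since $\|\beta\|\to0$ as $k\to\infty$, the right side of (11) is unbounded. ∎

## H Proof of Proposition 4

Let $M(x,y)$ now denote the density of $y$ under the normal law fitted to $x$. Take

$$x_0=(-1,1),\qquad x_1=(-1,1,-1,1),\qquad x_2=(0,2).$$

The fitted laws are $N(0,1)$, $N(0,1)$ and $N(1,1)$. For these samples,

$$M(x,y)=(2\pi e)^{-|y|/2}\exp\{-|y|(\bar x-\bar y)^2/2\}.$$

In the notation of Appendix B, $w_1/w_2=e$, so $\lambda$ is not real. Choose $d$ with $\operatorname{Re}\lambda^d<0$.

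**The policies.** Define $\pi_0$ as in Appendix B, with $s=1$ and with $x_0$ in place of $x_*$. A match now means that every reward is within $\eta/2$ of its prescribed value, for a small $\eta>0$.

Policy $\pi_1$ pulls every arm except the spare arm twice. It pulls arm 1 a third time if and only if all of the following hold:

- the two rewards of the switch differ;
- in every block, the first reward of the first arm is positive;
- the rewards of arm 1 satisfy $X_1+X_2>0$ and $|X_1-X_2|<1$.

The remaining rounds go to the spare arm.

**An invariant space.** Let $\chi$ be the indicator that the law of the switch has positive variance. Let $\mathcal V$ consist of the functions $\chi\varphi$, where $\varphi$ is a bounded Borel function of the nondegenerate normal laws of arm 1 and the blocks.

Those arms are always pulled at least twice, so their fitted laws stay nondegenerate. The fitted law of the switch is almost surely nondegenerate if its true law is and it is pulled twice. Otherwise it is degenerate. Hence $H_0$ and $H_1$ are contractions on $\mathcal V$ in the supremum norm. Identifying $\chi\varphi$ with $\varphi$,

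$$H_0\varphi(P)=\mathsf E_P[\mathbb I_{\{\text{match}\}}\,\varphi(\text{fitted laws})].$$

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Since $X_1+X_2$ and $X_1-X_2$ are independent, the bias under $\pi_1$ is $\chi\beta$, where

$$\beta=-\frac13\,\mathsf P(|X_1-X_2|<1)\,\frac{\sigma_1}{\sqrt2}\,\phi\Big(\frac{\sqrt2\mu_1}{\sigma_1}\Big)\prod_k\Phi\Big(\frac{\mu_k}{\sigma_k}\Big)$$

and $k$ runs over the first arms of the blocks. This function is continuous. It is bounded because the probability is $O(1/\sigma_1)$.

**Shrinking the neighborhoods.** Let $n=2+8d$. Index the matching outcomes by $(i,u)\in\mathbb Z_3^d\times[-\frac12,\frac12]^n$. Here $i$ lists the patterns, and the rewards are the prescribed ones plus $\eta u$. Then $H_0=\eta^nW_\eta F_\eta$, where

$$F_\eta\varphi(i,u)=\varphi(\text{laws fitted to outcome }(i,u)),$$

$$W_\eta g(P)=3^{-d}\sum_i\int(\text{density of outcome }(i,u)\text{ under }P)\,g(i,u)\,du.$$

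The kernel of $J_\eta=F_\eta W_\eta$ converges uniformly as $\eta\to0$. So $J_\eta$ converges in operator norm to the finite-rank operator

$$J_0g(i,u)=3^{-d}M(x_0,x_0)\sum_{i'}\prod_{r=1}^dw_{i_r'-i_r}\int g(i',u')\,du'.$$

Likewise, $F_\eta\beta\to F_0\beta$ uniformly.

The functional $\xi(g)=\sum_i\omega^{i_1+\dots+i_d}\int g(i,u)\,du$ satisfies $\xi J_0=\zeta\xi$, where $\zeta=M(x_0,x_0)\lambda^d$ has negative real part. Moreover, $\xi(F_0\beta)$ is a nonzero multiple of

$$\big(\tfrac12+\tfrac12\omega+\Phi(1)\omega^2\big)^d=\omega^{2d}\big(\Phi(1)-\tfrac12\big)^d\neq0.$$

Take a small circle $\Gamma$ around $\zeta$. Then $E_\Gamma(J_0)F_0\beta\ne0$. By continuity, for small $\eta$ the circle avoids the spectrum of $J_\eta$ and $E_\Gamma(J_\eta)F_\eta\beta\neq0$.

The operators $W_\eta F_\eta$ and $J_\eta$ have the same nonzero spectrum, and

$$F_\eta(z-W_\eta F_\eta)^{-1}=(z-J_\eta)^{-1}F_\eta\qquad\text{for }z\in\Gamma.$$

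Therefore $E_\Gamma(W_\eta F_\eta)\beta\ne0$. Lemma 2, applied to $H_0$ and the circle $\eta^n\Gamma$, shows that the iteration explodes for the policy that follows $\pi_1$ with a small probability and $\pi_0$ otherwise. The biases vanish when the switch is degenerate and do not depend on the spare arm. The supremum can therefore be taken over instances in which all variances are positive. ∎
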